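\documentclass[oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\out}{\mathsf{out}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\agr}{agr}

\title{On abundant but hard-to-find refutations of the P-matrix property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix is a P-matrix when its principal minors are all positive.
Gordon and Shu showed that a violation of the unique sink orientation (USO) condition in a linear complementarity problem can be turned into a non-positive principal minor in polynomial time, and conversely.
We show that this equivalence does not preserve the density of witnesses.
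For every even $n$ there is a non-degenerate instance of order $n$ in which only a $2^{-n/2-1}$ fraction of the principal minors are negative, while all but a $2^{-n/2}$ fraction of the vertices of the cube can be paired off into violations.
Moreover, for every fixed $\varepsilon>0$, it is NP-hard to distinguish non-degenerate instances with a P-matrix from those whose outmap agrees with each USO on at most a $2^{-n^{1-\varepsilon}}$ fraction of the vertices.
In the other direction, a non-degenerate instance with $\nu$ negative principal minors has $O(n^2\nu^2 2^{n/2})$ disjoint violations, and the factor $2^{n/2}$ is necessary up to a polynomial in $n$.
\end{abstract}

A real $n\times n$ matrix $M$ is called a P-matrix if each of its $2^n$ principal minors is positive.
These matrices matter largely because of the linear complementarity problem (LCP), which asks, given $M$ and $q\in\mathbb{R}^n$, for vectors with
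\[
w-Mz=q,\qquad w,z\ge 0,\qquad w\cdot z=0.
\]
A non-degenerate instance assigns a sign vector to each vertex of the $n$-cube, and this assignment is called its outmap.
Stickney and Watson \cite{SW} proved that the outmap describes a unique sink orientation (USO) whenever $M$ is a P-matrix.

There are three standard ways to refute the P-matrix property \cite{FGMS}: a non-positive principal minor, a sign-reversing vector, and a pair of vertices at which an outmap violates the USO condition.
Gordon and Shu \cite{GS} gave polynomial time conversions between all three.
In particular, one violation yields one non-positive minor.

We ask whether this can be improved to a statement about many witnesses.
If the outmap is far from every USO, must a noticeable fraction of the minors be negative?
There is a reason to hope so.
The two ends of an edge of the cube form a violation exactly when their minors have opposite signs, so the conversion in \cite{GS} replaces a violation between distant vertices by one along an edge.
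Monotonicity of Boolean functions behaves in the same way, and there the density statement is true: a function that is $\delta$-far from monotone violates monotonicity on a $\delta/n$ fraction of the edges \cite{GGLRS}.
An analogous theorem here would let us refute every instance that is far from a USO by sampling minors.

We will show that the density statement fails by an exponential factor and that, unless $\mathsf{P}=\mathsf{NP}$, no polynomial time algorithm refutes all such instances.
All three results below concern non-degenerate instances, and $\nu$ denotes the number of negative principal minors.
\begin{enumerate}
\item For even $n$ and every power of two $\nu\le 2^{n/2-1}$, there is an explicit integer instance with $\nu(2^{n/2}-1)$ disjoint violations (Theorem~\ref{thm:example}). For the largest $\nu$, these cover almost the whole cube.
\item There are never more than $O(n^2\nu^2 2^{n/2})$ disjoint violations (Theorem~\ref{thm:upper}).
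\item For fixed $\varepsilon>0$, it is NP-hard to distinguish instances with a P-matrix from instances whose outmap agrees with each USO on at most a $2^{-n^{1-\varepsilon}}$ fraction of the vertices (Theorem~\ref{thm:hard}).
\end{enumerate}
So the least number of negative minors that allows $\Omega(2^n)$ disjoint violations lies between $\Omega(2^{n/4}/n)$ and $O(2^{n/2})$. We do not determine the exact exponent.
We also prove that the outmap misses at most $(n+2)\nu$ values.
Sampling minors therefore does refute an outmap that is far from a \emph{bijection}, which is a weaker requirement than being a USO.

Coxson \cite{Cox}, building on a reduction of Poljak and Rohn \cite{PR}, showed that recognizing P-matrices is co-NP complete.
Ma, V\'egh and Vladu \cite{MVV} recently extended the hardness to every class between the P-matrices and the matrices with non-negative principal minors.
G\"artner and Thomas \cite{GT} showed that recognizing USOs given by circuits is co-NP complete.
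These theorems say nothing about how far a negative instance is from a USO, and we know of no earlier hardness result with such a gap, even for circuits.
The closest relatives of our example are the pseudo USOs of Bosshard and G\"artner \cite{BG}, in which the violations are exactly the antipodal pairs.
Those cannot come from a non-degenerate LCP, where the absence of violations along edges forces every minor to be positive.

Section~\ref{sec:prelim} sets up notation and the gates from which our instances are built.
Section~\ref{sec:count} contains the example and the upper bound, and Section~\ref{sec:hard} contains the hardness result.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions and notation}
We mostly follow \cite{GS}.
The vertices of the cube are the sets $\alpha\subseteq[n]$, and $\oplus$ is symmetric difference.
A face consists of the vertices with prescribed membership outside some set $T$, its \emph{free set}.
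We put $\chi_i(\alpha)=1$ if $i\in\alpha$ and $\chi_i(\alpha)=-1$ otherwise.
The principal submatrix on $\alpha$ is $M|_\alpha$, with $\det M|_\varnothing=1$.
A vector $x\ne0$ is \emph{sign-reversing} for $M$ if $x_i(Mx)_i\le0$ for all $i$.
A matrix is a P-matrix if and only if it has no sign-reversing vector \cite{FP}.

\begin{definition}[The outmap]
Let $\C(\alpha)$ have $j$th column $-M_{\bullet j}$ for $j\in\alpha$ and $e_j$ for $j\notin\alpha$.
The instance $(M,q)$ is \emph{non-degenerate} if, for every $\alpha$, the minor $\det M|_\alpha$ and all entries of $\C(\alpha)^{-1}q$ are non-zero.
Its \emph{outmap} is then $\out(\alpha)=\sgn(\C(\alpha)^{-1}q)\in\{\pm1\}^n$.
\end{definition}

Since $\det\C(\alpha)=(-1)^{|\alpha|}\det M|_\alpha$, Cramer's rule gives, whenever both minors are non-zero,
\begin{equation}\label{eq:cramer}
(\C(\alpha)^{-1}q)_j\,\det M|_\alpha=-(\C(\alpha\oplus j)^{-1}q)_j\,\det M|_{\alpha\oplus j}.
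\end{equation}

\subsection{Unique sink orientations and violations}
Szab\'o and Welzl \cite{SzW} showed that $\phi:2^{[n]}\to\{\pm1\}^n$ is the outmap of a USO if and only if, for all $\alpha\neq\beta$, some $i\in\alpha\oplus\beta$ has $\phi(\alpha)_i\ne\phi(\beta)_i$.
We call such a map a USO.

\begin{definition}[Violations and agreement]
A \emph{violation} of $(M,q)$ is a pair $\alpha\ne\beta$ with non-zero minors such that $(\C(\alpha)^{-1}q)_i(\C(\beta)^{-1}q)_i>0$ for all $i\in\alpha\oplus\beta$.
Violations are \emph{disjoint} if they share no vertex.
For a non-degenerate instance, $\agr(M,q)$ is the maximum, over all USOs $\phi$, of the fraction of vertices with $\phi(\alpha)=\out(\alpha)$.
\end{definition}

For non-degenerate instances, violations are the witnesses called (PV3) in \cite{GS}.

\begin{lemma}\label{lem:sum}
Suppose a non-degenerate instance of order $n_0$ has $\delta2^{n_0}$ disjoint violations, and let $(M,q)$ be the direct sum of $r$ copies of it.
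Then $(M,q)$ is non-degenerate and $\agr(M,q)\le(1-\delta)^r$.
Moreover, every USO differs from its outmap in at least a $\delta/n_0$ fraction of the individual signs $\out(\alpha)_i$.
\end{lemma}
\begin{proof}
Minors multiply and the outmap is computed block by block, so $(M,q)$ is non-degenerate.
Partition the small cube into the given violations and singletons, making $(1-\delta)2^{n_0}$ parts.
Products of parts partition the large cube.
Any two vertices in one product form a violation, so a USO agrees with $\out$ on at most one vertex of each product.

For each block and each setting of the other blocks, each of the given violations forces a disagreement in a coordinate of that block.
This gives $r\delta2^{rn_0}$ disagreements among $rn_02^{rn_0}$ signs.
\end{proof}

We will use the following \emph{root bound}: a non-zero rational polynomial of encoding length at most $\ell$ has no root in $(0,2^{-2\ell}]$, because its lowest non-zero term dominates there.
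We apply it only to determinants whose encoding length is bounded by a fixed polynomial in the input size \cite[Chapter 3]{Sch}.

\begin{lemma}\label{lem:perturb}
From a rational instance $(M,q)$ we can compute in polynomial time a non-degenerate instance $(M',q')$ which retains every violation of $(M,q)$, and in which $M'$ is a P-matrix if $M$ is.
\end{lemma}
\begin{proof}
First replace $M$ by $M'=M+\xi I$.
The principal minors are monic polynomials in $\xi$, and the numerators in Cramer's rule for $\C(\alpha)^{-1}q$ are polynomials in $\xi$.
With $\xi$ chosen by the root bound, all principal minors become non-zero, and every minor or numerator that was non-zero keeps its sign.
Next replace $q$ by $q'=q+(\zeta,\zeta^2,\dots,\zeta^n)$.
Each entry of $\C(\alpha)^{-1}q'$ is a non-constant polynomial in $\zeta$, so we can choose $\zeta$ in the same way.
\end{proof}

\subsection{Signals, gates and wires}
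Write $M=I-A$ and $q=-b$.
An instance is then specified by the $n$ affine functions $a=b+Az$, which we call \emph{signals}.
For a vertex $\alpha$, consider the system
\begin{equation}\label{eq:signal}
a=b+Az,\qquad z_i=a_i\ \ (i\in\alpha),\qquad z_i=0\ \ (i\notin\alpha).
\end{equation}
It has a unique solution $(a(\alpha),z(\alpha))$ exactly when $\det M|_\alpha\ne0$.
In that case $w=z-a$ vanishes on $\alpha$ and satisfies $w-Mz=q$, so $(\C(\alpha)^{-1}q)_i=\chi_i(\alpha)a_i(\alpha)$.
Hence two distinct vertices with non-zero minors form a violation if and only if
\begin{equation}\label{eq:viol}
a_i(\alpha)\,a_i(\beta)<0\quad\text{for all }i\in\alpha\oplus\beta.
\end{equation}

\begin{definition}[Gates]
A gate has a threshold $\theta$, an input $t$ that is an affine function of $z$, and an output. There are two kinds.
\begin{itemize}
\item A \emph{cell} has two indices $i,i'$, signals $a_i=t+\theta$ and $a_{i'}=t-\theta$, and output $-\theta+z_i-z_{i'}$.
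Under \eqref{eq:signal}, the output is $-\theta$, $\theta$, $t$ or $-t$ when $\alpha\cap\{i,i'\}$ is $\varnothing$, $\{i,i'\}$, $\{i\}$ or $\{i'\}$, respectively.
\item A \emph{latch} has one index $i$, signal $a_i=t-\theta$, and output $\theta+z_i$.
Under \eqref{eq:signal}, the output is $\theta$ if $i\notin\alpha$ and $t$ if $i\in\alpha$.
\end{itemize}
The \emph{state} of a gate is the set of its indices that lie in $\alpha$.
States with output $\pm\theta$ are \emph{closed} and have slope $0$.
States with output $\pm t$ are \emph{open} and have slope $\pm1$.
\end{definition}

\begin{definition}[Wires]
A \emph{wire} is a sequence of $L$ gates with thresholds $|\theta_1|>\dots>|\theta_L|>0$, in which gate $j$ has input $t_j$ and output $t_{j+1}$.
Only $t_1$ remains to be specified.
The wire is \emph{blocked} at $\alpha$ if at least one of its gates is closed.
\end{definition}

\begin{lemma}\label{lem:wire}
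The following hold for every solution of \eqref{eq:signal}.
\begin{enumerate}
\item If $|t_1|>|\theta_1|$, then for every $j$ the signals of gate $j$ are non-zero and have the sign of $t_j$.
\item If the wire is blocked, then $t_{L+1}$ depends only on the states of its gates, and $|\theta_L|\le|t_{L+1}|\le|\theta_1|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We always have $|t_{j+1}|\in\{|t_j|,|\theta_j|\}$.
So $|t_j|>|\theta_j|$ implies $|t_{j+1}|>|\theta_{j+1}|$, and the first claim follows by induction.
For the second, $t_{L+1}$ is the output of the last closed gate times the slopes of the later gates.
\end{proof}

\section{Negative minors and disjoint violations}\label{sec:count}
\subsection{Few negative minors can give many violations}
We feed the output of a wire back into its input.
A minor can then be negative only if every gate is open, whereas violations can involve many closed gates.

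\begin{theorem}\label{thm:example}
Let $n$ be even and $1\le m\le n/2$.
There is a non-degenerate instance of order $n$, with integer entries of magnitude $O(n)$, that has exactly $\nu=2^{m-1}$ negative principal minors and at least $\nu(2^{n/2}-1)$ disjoint violations.
\end{theorem}
\begin{proof}
Let $k=n/2-m$ and $L=2k+m$.
Take a wire with $|\theta_j|=L+1-j$, consisting of $k$ latches with positive thresholds, then $k$ latches with negative thresholds, then $m$ cells with positive thresholds.
Set $t_1=(L+1)t_{L+1}$.

We first compute the minors.
We have $A=A_0+(L+1)uv^{\mathsf T}$, where $A_0$ is strictly lower triangular, $u$ is the indicator vector of the indices of gate $1$, and $v^{\mathsf T}z$ is the linear part of $t_{L+1}$.
Let $X$ be the diagonal $0/1$ matrix supported on $\alpha$.
By the matrix determinant lemma,
\[
\det M|_\alpha=\det(I-AX)=1-(L+1)\,v^{\mathsf T}X(I-A_0X)^{-1}u .
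\]
Here $v^{\mathsf T}X(I-A_0X)^{-1}u$ is the output of the wire when $t_1=1$ and all thresholds are set to zero, which is the product of the slopes.
So no minor vanishes, and a minor is negative exactly when all gates are open and an even number of cells have slope $-1$.
There are $2^{m-1}$ such vertices.

If the wire is blocked, then $|t_1|\ge L+1>|\theta_1|$, and all signals are non-zero by Lemma~\ref{lem:wire}.
Otherwise $t_1=\pm(L+1)t_1$, so every $t_j$ is zero and the signals are $\pm\theta_j$.
The instance is therefore non-degenerate.

Now let $s\in\{\pm1\}^{L+1}$ satisfy $s_1=\dots=s_{2k+1}=s_{L+1}$. There are $2^m$ such sequences.
Call a state of gate $j$ \emph{allowed} if it is open with slope $s_js_{j+1}$, or closed with an output of sign $s_{j+1}$.
Every gate has exactly one allowed open state.
Every cell has one allowed closed state, as do the $k$ latches whose thresholds have sign $s_1$, and the other latches have none.
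So the set $V_s$ of vertices at which all states are allowed and the wire is blocked has $2^{m+k}-1=2^{n/2}-1$ elements.

For $\alpha\in V_s$, going once around the loop from a closed gate shows that $\sgn t_j=s_j$ for all $j$.
Thus the sets $V_s$ are disjoint.
By Lemma~\ref{lem:wire} and \eqref{eq:viol}, every vertex of $V_s$ forms a violation with every vertex of $V_{-s}$.
Matching $V_s$ with $V_{-s}$ for each of the $2^{m-1}$ pairs $\{s,-s\}$ finishes the proof.
\end{proof}

On these instances, any conversion from violations to non-positive minors sends at least $2^{n/2}-1$ disjoint violations to one minor.
Direct sums make the agreement small as well.

\begin{corollary}
For every $r\ge1$ there is a non-degenerate instance of order $2r^2$ with $\agr(M,q)\le2^{1-r}$ in which at most an $r2^{-r-1}$ fraction of the principal minors are negative.
\end{corollary}
\begin{proof}
Take $r$ copies of the instance with $n=2r$ and $m=r$.
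Lemma~\ref{lem:sum} bounds the agreement by $2^{-r}(1+2^{-r})^r\le2^{1-r}$, and a negative minor requires a negative minor in some block.
\end{proof}

\subsection{Many violations imply many negative minors}
Call $\tau\in\{\pm1\}^n$ a \emph{reversal pattern} of $M$ if some $x\neq0$ satisfies $\tau_ix_i\ge0\ge\tau_i(Mx)_i$ for all $i$.
Every sign-reversing vector has such a pattern.

\begin{theorem}\label{thm:upper}
Let $(M,q)$ be a non-degenerate instance of order $n$ with $\nu$ negative principal minors.
\begin{enumerate}
\item The outmap misses at most $(n+2)\nu$ elements of $\{\pm1\}^n$.
\item $M$ has at most $(n+2)\nu$ reversal patterns.
\item There are at most $(4n+1)(n+2)\nu^2\,2^{n/2}$ disjoint violations.
\end{enumerate}
\end{theorem}

For a face $F$ with free set $T$ and for $s\in\{\pm1\}^T$, let
\[
\deg(F,s)=\sum_{\alpha\in F:\ \out(\alpha)_T=s}\sgn\det M|_\alpha .
\]
This is the classical degree of an LCP \cite[Chapter 6]{CPS}, taken on a face and after a change of signs.
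We include the standard proof of its invariance.
Call an edge of the cube \emph{bad} if the minors at its ends have opposite signs.
There are at most $n\nu$ bad edges.

\begin{lemma}\label{lem:degree}
$\deg(F,s)$ is the same for all $q$ such that $(M,q)$ is non-degenerate.
\end{lemma}
\begin{proof}
The hyperplane $\mathcal H(\alpha,j)=\{q:(\C(\alpha)^{-1}q)_j=0\}$ is spanned by the $n-1$ columns shared by $\C(\alpha)$ and $\C(\alpha\oplus j)$.
So it equals $\mathcal H(\alpha\oplus j,j)$, and $\C(\alpha)^{-1}q=\C(\alpha\oplus j)^{-1}q$ on it.
Join two choices of $q$ by a path that crosses the distinct hyperplanes one at a time.
For fixed $\alpha$, the $n$ hyperplanes $\mathcal H(\alpha,j)$ are distinct.
Hence, at a crossing, the vertices of $F$ whose outmap changes on $T$ form disjoint edges $\{\alpha,\alpha\oplus j\}$ of $F$, and the outmaps at the two ends agree outside $j$.
By \eqref{eq:cramer}, the ends of a bad edge have equal outmaps before and after the crossing, so their contributions cancel.
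The ends of any other edge exchange outmaps, which leaves the sum unchanged.
\end{proof}

Say that $M$ is \emph{generic} if all of its minors, principal or not, are non-zero.
Then any $n$ columns of $(I\ \ {-M})$ are independent, so the vector
\[
u(\gamma,i)=\sgn\big(\C(\gamma)^{-1}\,\C(\gamma\oplus i)_{\bullet i}\big)
\]
has no zero entry.

\begin{lemma}\label{lem:facet}
Let $M$ be generic, let $F$ be a face with free set $T$, and let $F'$ be either facet of $F$ obtained by fixing $i\in T$.
Then $|\deg(F,s)-\deg(F',s_{T-i})|$ is at most the number of $\gamma\in F\setminus F'$ for which $\{\gamma,\gamma\oplus i\}$ is bad and $u(\gamma,i)_T=\pm s$.
\end{lemma}
\begin{proof}
Let $c$ be the common $i$th column of the matrices $\C(\alpha)$ with $\alpha\in F'$.
For small $\xi>0$, the vector $q'=s_ic+\xi q$ gives a non-degenerate instance, so we may use it to compute $\deg(F,s)$.
For $\alpha\in F'$ we have $\C(\alpha)^{-1}q'=s_ie_i+\xi\,\C(\alpha)^{-1}q$, so these vertices contribute $\deg(F',s_{T-i})$.
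A vertex $\gamma\in F\setminus F'$ has outmap $s_iu(\gamma,i)$.
If it contributes, then $u(\gamma,i)_T=s_is$, and in particular $u(\gamma,i)_i=1$.
Applying \eqref{eq:cramer} to the vector $c$ then shows that $\{\gamma,\gamma\oplus i\}$ is bad.
\end{proof}

\begin{lemma}\label{lem:zeros}
On the whole cube, at most $(n+2)\nu$ sign vectors $s$ have degree $0$.
\end{lemma}
\begin{proof}
A small perturbation makes $M$ generic without changing the outmap or the signs of the principal minors.
Let $D(F)=\sum_s|\deg(F,s)-1|$.
Split $F$ into opposite facets $F_0$ and $F_1$, and let $e$ be the number of bad edges between them.
Lemma~\ref{lem:facet} gives $D(F)\le2D(F_k)+2e$ for $k=0,1$, and so $D(F)\le D(F_0)+D(F_1)+2e$.
A single vertex has $D=2$ if its minor is negative and $D=0$ otherwise.
By induction, the whole cube $F$ has $D(F)\le2\nu+2n\nu$.
It also has $\sum_s(1-\deg(F,s))=2\nu$.
Averaging these two statements gives $\sum_s\max(0,1-\deg(F,s))\le(n+2)\nu$.
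\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A value missed by the outmap has degree $0$, so part 1 follows from Lemma~\ref{lem:zeros}.

For part 2, let $x$ witness the reversal pattern $\tau$.
Choose $q'$ with $x^{\mathsf T}q'<0$ such that $(M^{\mathsf T},q')$ is non-degenerate.
If its outmap took the value $\tau$, we would have $w-M^{\mathsf T}z=q'$ with $\tau_iw_i\ge0$ and $\tau_iz_i\ge0$ for all $i$.
This would give $x^{\mathsf T}q'=x^{\mathsf T}w-(Mx)^{\mathsf T}z\ge0$.
So $\tau$ has degree $0$ for $M^{\mathsf T}$.
Since $M^{\mathsf T}$ has the same principal minors as $M$, Lemmas~\ref{lem:degree} and~\ref{lem:zeros} give the bound.

For part 3 we may again assume that $M$ is generic.
We will find a small set of vertices that meets every violation.
A \emph{marker} is a triple $(\gamma,i,u)$ of one of two kinds:
\begin{itemize}
\item $\det M|_\gamma<0$, $i=1$ and $u=\out(\gamma)$;
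\item $\{\gamma,\gamma\oplus i\}$ is bad and $u=\pm u(\gamma,i)$.
\end{itemize}
There are at most $(4n+1)\nu$ markers.

Fix a violation $\{\alpha,\beta\}$.
Let $F$ be the smallest face containing it, with free set $T=\alpha\oplus\beta$, and let $s=\out(\alpha)_T=\out(\beta)_T$.
We claim that some marker satisfies
\begin{equation}\label{eq:marker}
\gamma\in F,\qquad \chi_j(\gamma)=\chi_j(\alpha)\ \text{ for } j<i,\qquad u_j=s_j\ \text{ for } j\in T,\ j\ge i .
\end{equation}
If some $\gamma\in F$ has a negative minor and $\out(\gamma)_T=s$, a marker of the first kind will do.
Otherwise $\deg(F,s)\ge2$.
Fix the coordinates of $T$ in increasing order to their values in $\alpha$, restricting $s$ as we go.
We end at a single vertex, which has degree $1$, so the degree changes when some coordinate $i$ is fixed.
Lemma~\ref{lem:facet}, applied to that step, supplies a marker of the second kind satisfying \eqref{eq:marker}.

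Next let $x=z(\alpha)-z(\beta)$, so that $Mx=w(\alpha)-w(\beta)$.
For $j\notin T$, one of $x_j$ and $(Mx)_j$ is zero.
For $j\in T$, the numbers $x_j$ and $-(Mx)_j$ are $a_j(\alpha)$ and $-a_j(\beta)$ in some order, and both have the sign of $a_j(\alpha)$ by \eqref{eq:viol}.
Hence there is a reversal pattern $\tau$ with $\tau_j=\sgn a_j(\alpha)$ on $T$.
Equivalently, $\chi_j(\alpha)=s_j\tau_j$ for $j\in T$.

The set $J=\{j\ge i: u_j\tau_j\ne\chi_j(\gamma)\}$ depends only on the marker and on $\tau$.
By \eqref{eq:marker},
\[
\alpha\oplus\gamma=T\cap J\qquad\text{and}\qquad\beta\oplus\gamma=T\setminus J .
\]
So $\alpha$ lies in the face through $\gamma$ with free set $J$, and $\beta$ lies in the face through $\gamma$ with free set $[n]\setminus J$.
One of these two faces has at most $2^{n/2}$ vertices.
Choose such a face for every marker and every reversal pattern.
Their union meets every violation, and by part 2 it has at most $(4n+1)\nu\cdot(n+2)\nu\cdot2^{n/2}$ vertices.
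\end{proof}

\section{Maximum cuts and disjoint violations}\label{sec:hard}
The instances of Theorem~\ref{thm:example} defeat the sampling of minors, but their witnesses are easy to find by inspection.
We now hide the witnesses.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, given a non-degenerate rational instance $(M,q)$ of order $n$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item $M$ is a P-matrix, so that the outmap is a USO.
\item Every USO agrees with the outmap on at most a $2^{-n^{1-\varepsilon}}$ fraction of the vertices, and differs from it in at least an $n^{-\varepsilon}$ fraction of the signs $\out(\alpha)_i$.
\end{enumerate}
\end{theorem}

We reduce from the NP-complete problem of deciding whether a graph $G=(V,E)$ has a cut with at least $K$ edges, where $1\le K\le|E|$ \cite{GJS}.

\subsection{Cuts to sign-reversing vectors}
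The first step is a variant of the maximum cut reductions in \cite{PR,Cox,MVV}, arranged so that the sign-reversing vector has small integer entries.

\begin{lemma}\label{lem:cut}
From $(G,K)$ we can compute in polynomial time an integer matrix $B$ of order $N=1+|V|+2|E|$, with entries of magnitude at most $2K$, such that:
\begin{enumerate}
\item if every cut has fewer than $K$ edges, then $B$ is a P-matrix;
\item otherwise there is a non-zero $y\in\{0,\dots,4K+1\}^N$ with $(By)_p=-1$ whenever $y_p>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the coordinates by a symbol $0$, the vertices $u$, and the ordered pairs $uv$ of adjacent vertices. Define
\[
(Bx)_u=x_u-x_0,\qquad (Bx)_{uv}=x_{uv}-x_u+x_v,\qquad (Bx)_0=(2K-1)x_0-2\sum_{uv}x_{uv}.
\]
Suppose that all cuts have at most $K-1$ edges and that $x$ is sign-reversing.
Then $x_u$ lies between $0$ and $x_0$, and $x_{uv}$ lies between $0$ and $x_u-x_v$.
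So $x_0=0$ would force $x=0$, and we may scale to $x_0=1$.
Now
\[
\sum_{uv}x_{uv}\le\sum_{\{u,v\}\in E}|x_u-x_v|\le K-1,
\]
because a convex function on $[0,1]^V$ is maximized at a $0/1$ vector.
Thus $x_0(Bx)_0\ge1$, a contradiction.

If at least $K$ edges leave $U\subseteq V$, let $y_0=4K+1$, let $y_u=4K$ for $u\in U$, and let $y_{uv}=4K-1$ for exactly $K$ of the pairs with $u\in U$ and $v\notin U$.
Set all other entries to zero.
Substitution gives $(By)_p=-1$ on the support of $y$.
\end{proof}

\subsection{Sign-reversing vectors to disjoint violations}
We represent each coordinate $p$ of $B$ by many wires, each of which usually outputs a number close to $\pm1$.
A violation will come from negating the outputs of $y_p$ wires of each type $p$.
For this to work, the inputs of those wires must be suitably balanced.
We therefore give the wires a wide range of offsets, so that at a typical vertex some of them have the right one.

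Let $\Lambda$ be the sum of the squares of the entries of $B$, and put
\[
Y=N(4K+1),\quad R=64Y^2,\quad H=24\Lambda R,\quad Q=(2H+1)R,\quad L=\lceil\log_2(8NQ)\rceil .
\]
These numbers are polynomially bounded.
The inverse of a P-matrix is a P-matrix, so the root bound lets us compute a rational $\rho\in(0,1]$ such that $B^{-1}-\rho I$ is a P-matrix whenever $B$ is.
Let $\eta=\rho/Q$ and $\kappa=\eta/(4\Lambda Q)$.

Take one wire for each triple $k=(p,h,d)$, where the \emph{type} $p$ is a coordinate of $B$, the \emph{offset} $h$ is an integer in $[-H,H]$, and $d\in[R]$.
Each wire consists of $L$ cells with thresholds $\theta_j=1+\kappa(L-j)/L$.
Write $o_k=t_{k,L+1}$ for its output, and let $S_p$ be the sum of the outputs of the $Q$ wires of type $p$.
The input of wire $k=(p,h,d)$ is
\begin{equation}\label{eq:input}
t_{k,1}=(1-\eta/2)\,o_k+\eta\,\big(h-(BS)_p\big).
\end{equation}
This defines, in polynomial time, an instance $(M_0,q_0)$ of order $n_0=2LNQ$.

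\begin{lemma}\label{lem:sound}
If $B$ is a P-matrix, then so is $M_0$.
\end{lemma}
\begin{proof}
Write $M_0=I-A$, and suppose that $z_i(M_0z)_i\le0$ for all $i$.
Then $z_i=\lambda_i(Az)_i$ with $\lambda_i\in[0,1]$.
Let a hat denote the linear part of an affine function, evaluated at $z$.
If cell $j$ of wire $k$ has indices $i,i'$, then $(Az)_i=(Az)_{i'}=\hat t_{k,j}$, and so $\hat t_{k,j+1}=(\lambda_i-\lambda_{i'})\hat t_{k,j}$.
With $g=B\hat S$, every wire $k$ of type $p$ therefore satisfies
\begin{equation}\label{eq:gain}
|\hat o_k|\le|\hat t_{k,1}|=|(1-\eta/2)\hat o_k-\eta g_p| .
\end{equation}
If $\hat o_kg_p>0$, the right side is at most $\max\{(1-\eta/2)|\hat o_k|,\ \eta|g_p|\}$, which forces $|\hat o_k|\le\eta|g_p|$.
So $\hat o_kg_p\le\eta g_p^2$ in every case.
Summing over the wires of type $p$ gives $\hat S_pg_p\le\rho g_p^2$, that is,
\[
g_p\,\big((B^{-1}-\rho I)g\big)_p\le0\quad\text{for all }p .
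\]
By the choice of $\rho$, we have $g=0$.
Then \eqref{eq:gain} gives $\hat o_k=0$ and $\hat t_{k,1}=0$ for all $k$.
Hence every $\hat t_{k,j}$ vanishes, and $z=0$.
\end{proof}

\begin{lemma}\label{lem:complete}
If a vector $y$ as in Lemma~\ref{lem:cut} exists, then $(M_0,q_0)$ has at least $2^{n_0}/4$ disjoint violations.
\end{lemma}
\begin{proof}
Call a vertex $\alpha$ blocked if every wire is blocked at $\alpha$.
The states of the gates then determine all outputs $o_k$, and these determine all inputs and signals.
So \eqref{eq:signal} has a unique solution, and the minor at $\alpha$ is non-zero.
Let $\sigma_k=\sgn o_k$, and let $\bar S_p$ be the sum of the $\sigma_k$ over the wires of type $p$.
Lemma~\ref{lem:wire} gives $1\le|o_k|\le1+\kappa$, so
\begin{equation}\label{eq:round}
|(BS)_p-(B\bar S)_p|\le\Lambda Q\kappa\le1/4 .
\end{equation}
To \emph{mirror} a blocked wire is to move each of its closed cells to the other closed state.
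This is an involution that negates its sign $\sigma_k$ and changes no other.
In particular, at a uniformly random blocked vertex, the signs $\sigma_k$ are independent and uniform.

\emph{A partial injection.}
By \cite{BTK}, the subsets of $[R]$ can be partitioned into $\binom{R}{\lfloor R/2\rfloor}\le2^R/\sqrt R$ chains, in each of which consecutive sets differ by one element.
Fix such a partition.
For a blocked vertex $\alpha$, let
\[
X_{p,h}=\{d:\sigma_{(p,h,d)}=1\},\qquad h_p=(B\bar S)_p+1 .
\]
For every $p$ with $y_p>0$, move $X_{p,h_p}$ down $y_p$ steps in its chain by mirroring the corresponding $y_p$ wires.
Call the resulting vertex $\psi(\alpha)$.
It is defined provided that, for each such $p$, we have $|h_p|\le H$ and $X_{p,h_p}$ is not among the lowest $y_p$ sets of its chain.

Applying $\psi$ replaces $\bar S$ by $\bar S-2y$.
From $\psi(\alpha)$ we can therefore recover the numbers $h_p$, and then recover $\alpha$ by moving back up the chains.
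So $\psi$ is injective, and it has no cycles because $y\ne0$.

\emph{Each pair $\{\alpha,\psi(\alpha)\}$ is a violation.}
Consider a mirrored wire $k=(p,h_p,d)$.
At $\alpha$ we have $o_k\ge1$ and $h_p-(B\bar S)_p=1$.
By \eqref{eq:input} and \eqref{eq:round},
\[
t_{k,1}\ge1-\eta/2+3\eta/4=1+\eta/4>\theta_1 .
\]
At $\psi(\alpha)$ we have $o_k\le-1$ and $h_p-(B(\bar S-2y))_p=1+2(By)_p=-1$, so in the same way $t_{k,1}<-\theta_1$.
An open cell of this wire has the same slope at both vertices, and a closed cell has opposite outputs.
By induction, every input $t_{k,j}$ has opposite signs at the two vertices.
By Lemma~\ref{lem:wire}, so does every signal of the wire.
All of $\alpha\oplus\psi(\alpha)$ lies in mirrored wires, so \eqref{eq:viol} holds.

\emph{The map $\psi$ is defined on at least half of the cube.}
A uniformly random vertex fails to be blocked with probability at most $NQ2^{-L}\le1/8$.
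Now condition on it being blocked.
The $\bar S_p$ are independent, with mean $0$ and variance $Q$.
By Chebyshev's inequality and a union bound, some $p$ has $|(B\bar S)_p|\ge H$ with probability at most
\[
\Lambda Q/H^2\le3\Lambda R/H=1/8 .
\]
Outside this event, $|h_p|\le H$ for all $p$.

Say that $X_{p,h}$ is \emph{low} if it is among the lowest $y_p$ sets of its chain.
Given $\bar S$, the number $h_p$ is fixed, and by symmetry the sets $X_{p,-H},\dots,X_{p,H}$ all have the same conditional distribution.
Averaging over $\bar S$ gives
\[
\Pr\big[\,|h_p|\le H\text{ and }X_{p,h_p}\text{ is low}\,\big]\le\Pr[\,X_{p,0}\text{ is low}\,]\le y_p/\sqrt R .
\]
These bounds sum to at most $Y/\sqrt R=1/8$.
Altogether, $\psi$ is undefined with probability at most $3/8$.

The pairs $\{\alpha,\psi(\alpha)\}$ thus form vertex-disjoint paths with at least $2^{n_0}/2$ edges in total.
Taking alternate edges along each path gives at least $2^{n_0}/4$ disjoint violations.
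\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $(G,K)$, build $(M_0,q_0)$ and make it non-degenerate using Lemma~\ref{lem:perturb}.
Let $(M,q)$ be the direct sum of $r=(4n_0)^{\lceil1/\varepsilon\rceil}$ copies.
Its order $n=rn_0$ is polynomially bounded and satisfies $n^\varepsilon\ge4n_0$, so $r\ge4n^{1-\varepsilon}$.

If every cut has fewer than $K$ edges, then $M$ is a direct sum of P-matrices by Lemmas~\ref{lem:cut} and~\ref{lem:sound}, and so is a P-matrix.
Otherwise Lemma~\ref{lem:complete} lets us apply Lemma~\ref{lem:sum} with $\delta=1/4$.
This gives $\agr(M,q)\le(3/4)^r\le2^{-n^{1-\varepsilon}}$, and every USO differs from the outmap in at least a $1/(4n_0)\ge n^{-\varepsilon}$ fraction of the signs.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$.
Unless $\mathsf{P}=\mathsf{NP}$, no polynomial time algorithm finds a non-positive principal minor, a sign-reversing vector or a violation in every non-degenerate rational instance with $\agr(M,q)\le2^{-n^{1-\varepsilon}}$.
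\end{corollary}
\begin{proof}
Each of these witnesses can be checked in polynomial time, and none exists when $M$ is a P-matrix.
Running such an algorithm for its time bound and checking its output would distinguish the two cases of Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
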